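\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\Large\bf Proportional Line-Up Elections:\\ Tight Additive Guarantees for Groups of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a line-up election, several positions are filled from one pool of candidates. We study how closely the outcome can follow the principle that $r$ out of $n$ voters deserve an $r/n$ share of the decision. Suppose that each voter gives each candidate-position pair a score in $[0,1]$ and that utilities are additive. We prove that there is always a line-up such that, simultaneously for all $r$, no coalition of $r$ voters can use its share to gain more than $17r$ for each member. This approximation of the core does not depend on the numbers of voters, candidates, or positions, and the linear dependence on $r$ is necessary. For approval ballots, a second rule satisfies extended justified representation up to one position, for groups of any size. This is optimal, whereas Proportional Approval Voting can miss the guarantee by a tenth of all positions. The positive results are existence theorems based on a fixed-point argument; we do not give polynomial-time algorithms.
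\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Line-up elections, Proportional representation, Core, Assignment problem, Axiomatic analysis.}

\section{Introduction}

The two coaches of a relay team have to decide who runs which leg. They have four runners and make the following proposals.
\begin{center}
\begin{tabular}{c|c|c|c|c}
 & Leg 1 & Leg 2 & Leg 3 & Leg 4\\ \hline
First coach & Ada & Ben & Cleo & Dan\\
Second coach & Ben & Cleo & Dan & Ada
\end{tabular}
\end{center}
They agree that each of them should decide two legs, but find that this is impossible: however they divide the legs, somebody has to run twice. They settle for (Ben, Cleo, Ada, Dan), which follows the second coach twice, the first coach once, and nobody on the third leg.

If every leg had its own pool of runners, the coaches could simply have taken turns. The shared pool has cost them one leg. With more coaches, more positions, and opinions that partly overlap, a compromise may waste many positions, and someone has to bear this waste. How much of it must fall on a given voter, or on a given group?

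Elections with a shared candidate pool were introduced by Boehmer et al.~\cite{BBFKN} as \emph{line-up elections}. Their rules work with a single aggregated score for each candidate-position pair. As their first direction for further research, they propose to start from the voters' own preferences and to develop rules and axioms for proportional line-ups. This paper follows that proposal.

\paragraph{Our Contributions.}
We consider two notions of proportionality and determine the additive error that each of them requires, the first up to a constant factor and the second exactly.

Our main result concerns the core, for arbitrary scores in $[0,1]$ and voters of equal weight. Every election has a line-up that no coalition $S$ can block with margin $17|S|$ (Theorem~\ref{th:core}). Thus, what a coalition loses is bounded in terms of its own size, however many other voters have to be accommodated. The constant cannot be lowered to $1/128$ (Theorem~\ref{th:lower}). To our knowledge, all previous additive guarantees for the core under matching constraints grow with the size of the election. The proof constructs a market equilibrium in which a mass of $n$ positions stays vacant, rounds it at random, and then repairs the rounding errors.

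For approval ballots, we show that a group that agrees on a partial line-up can be protected regardless of its size: extended justified representation can always be satisfied up to one position, and not always exactly (Theorem~\ref{th:ejr}). The two guarantees are achieved by different rules. Proportional Approval Voting achieves neither, even with larger constants (Proposition~\ref{pr:pav}).

\medskip
Both axioms go back to multi-winner voting~\cite{ABCEFW}, where the core for approval ballots was recently shown to be non-empty~\cite{BGP}. If the positions have disjoint pools, our model becomes one of independent public decisions~\cite{CFS}, and our version of extended justified representation becomes the one studied for sequences of decisions by Chandak et al.~\cite{CGP}. Masa\v{r}\'ik et al.~\cite{MPS} treat general feasibility constraints, with entitlements that take into account how other voters can obstruct a group. Our entitlements make no such deduction.

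The proofs of a topological lemma and of the lower bound are in the appendix.

\section{Our Model}

An election consists of voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, a set $P$ of $q\le m$ positions, and a score $s_i(e)\in[0,1]$ for each voter $i$ and each pair $e\in C\times P$. In an \emph{approval election}, all scores are $0$ or $1$. A \emph{partial line-up} is a set of pairs that uses each candidate and each position at most once. A \emph{line-up} is a partial line-up that uses all positions. The \emph{utility} of voter $i$ for a set $M$ of pairs is $u_i(M)=\sum_{e\in M}s_i(e)$. Every partial line-up can be completed to a line-up, and this lowers no utility.

Partial line-ups are the matchings of the complete bipartite graph on $C\cup P$. In a bipartite multigraph with edge set $E$, a \emph{fractional matching} is a vector $z\in\mathbb{R}^E_{\ge0}$ whose entries sum to at most one at every vertex. We call this sum the \emph{load} of the vertex. An edge is \emph{fractional} in $z$ if $0<z_e<1$. We write $z(E')=\sum_{e\in E'}z_e$ and $x_+=\max\{x,0\}$. Utilities and other edge weights are extended linearly to sets and vectors.

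\section{Line-Ups as Public Goods}

A line-up is enjoyed by all voters, so choosing one is a public goods problem with matching constraints. Fain et al.~\cite{FMS} studied the core of such problems, and we use their definition. Under a matroid constraint, they obtain an additive error of $2$. For matchings, they obtain a multiplicative error $1+\varepsilon$ together with an additive error $O(1/\varepsilon)$. As a purely additive bound, this gives $O(\sqrt q)$, also for a single voter.

Another approach is to round a fractional matching that lies in the core. Rounding with $n$ linear budgets loses $O(n^2)$ edges by Grandoni et al.~\cite{GRSZ}, and $O(n)$ by recent work surveyed in~\cite[Section~1.2]{BKV}. This gives an error of $O(n)$ for every coalition, since the lost edges might all matter to the same few voters.

More is known when the edges are partitioned into color classes, which corresponds to voters with disjoint interests. Aharoni et al.~\cite{AABCKLZ,ABKZ} raised the problem of representing every class up to one edge. Balasubramanian et al.~\cite{BKV} round with a logarithmic loss per class in polynomial time. Compromises between several proposed perfect matchings, as in our introductory example, are studied in~\cite{ARS,AFMS,BCS}. In an election, however, a pair can matter to many voters at once, and the coalitions that need protection overlap.

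Our topological argument follows the scheme of Aharoni and Haxell~\cite{AH} and Aharoni and Berger~\cite{AB}. The connectivity it needs comes from a count of tight constraints, as in iterative rounding~\cite{LRS}. Weighting voters by their inverse utilities is the usual way to derive core guarantees from Nash welfare, see~\cite{FMS}.

\section{Voting Rules}

We compare three rules. The first is the standard one.

\smallskip\noindent\textbf{Proportional Approval Voting (PAV).}
In an approval election, PAV selects the line-ups $\pi$ that maximize $\sum_i H(u_i(\pi))$, where $H(k)=1+\frac12+\dots+\frac1k$.

\smallskip
The other two rules rest on the following lemma. It finds a fractional matching in a subgraph that depends on the matching itself. The price is one edge for each dimension of this dependence and one edge for each class whose size is controlled.

\begin{lemma}\label{le:fix}
Consider a bipartite multigraph on $C\cup P$ whose edge set $E$ is partitioned into classes $E_1,\dots,E_k$, and positive integers $b_1,\dots,b_k$. Let $\Theta$ be a triangulated simplex of dimension $h\ge0$, and suppose that $D:=\sum_j(b_j-1)-h\ge1$. For each simplex $\tau$ of the triangulation, let $G_\tau\subseteq E$ contain the support of a fractional matching $x$ with $x(E_j)=b_j$ for all $j$, and let $G_{\tau'}\subseteq G_\tau$ whenever $\tau'\subseteq\tau$.

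Then, for every continuous $f\colon\mathbb{R}^E_{\ge0}\to\Theta$, there are a fractional matching $z$ with $z(E)=D$ and a simplex $\tau\ni f(z)$ such that $\supp z\subseteq G_\tau$, and $\supp z$ contains at most one edge at each candidate and at most $b_j-1$ edges of each class $E_j$.
\end{lemma}

The proof is in Appendix~\ref{ap:fix}. For $h=0$, this is a rounding statement of the type considered in~\cite{AABCKLZ,ABKZ}. Our main result uses it with a single class and $h=n-1$.

\smallskip\noindent\textbf{Equilibrium rule.}
First add dummy candidates and positions, whose pairs have score zero for everybody, so that $m=q>n$. This does not change the utility vectors of partial line-ups. Let $E=C\times P$. The rule starts from a fractional matching that uses only pairs which are optimal for its own voter weights.

\begin{lemma}\label{le:eq}
There is a fractional matching $z$ with $z(E)=m-n$ that has the following properties, where
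\[
\ell_i:=u_i(z),\qquad a_i:=\frac1{\ell_i+2},\qquad w(e):=\sum_{i\in N}a_is_i(e).
\]
\begin{enumerate}
\item[(a)] Each candidate occurs in at most one pair of $\supp z$.
\item[(b)] Each pair of $\supp z$ belongs to a line-up of maximum $w$-weight.
\item[(c)] The entries of $z$ on fractional pairs sum to at most $n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ be the simplex of probability vectors on $N$, triangulated with mesh at most $\varepsilon$. For each vertex $\theta$ of the triangulation, fix a line-up that maximizes $\sum_i\theta_iu_i$. Let $G_\tau$ be the union of the line-ups at the vertices of $\tau$. Let $f(z)\in\Theta$ be proportional to $(1/(u_i(z)+2))_{i\in N}$. Apply Lemma~\ref{le:fix} with one class, $b_1=m$, and $h=n-1$. We obtain a fractional matching $z^\varepsilon$ of total value $m-n$ that satisfies (a). Each pair in its support belongs to a line-up that is optimal for some weight vector within distance $\varepsilon$ of $f(z^\varepsilon)$.

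Let $z$ be the limit of a convergent sequence of such vectors with $\varepsilon\to0$. Eventually $\supp z\subseteq\supp z^\varepsilon$, so (a) holds. There are finitely many line-ups, and each is optimal for a closed set of weight vectors, so (b) holds.

For (c), consider the polytope of non-negative vectors that are supported in $\supp z$, have load at most one at each position, and have the same total value and the same $n$ utilities as $z$. Replace $z$ by a vertex of this polytope. This preserves $w$, (a), and (b). Suppose that $z$ has $\phi$ fractional pairs and that $t$ positions of load one occur in fractional pairs. As $z$ is a vertex, $\phi\le t+n+1$. Each of these $t$ positions has at least two fractional pairs, of total value one. Hence the fractional entries sum to at most $\phi-t\le n+1$.
\end{proof}

The equilibrium rule takes such a $z$ and then chooses a partial line-up $M$ and a \emph{discount} $\delta\ge0$ that minimize
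\[
\Psi(M,\delta):=\sum_{i\in N}a_i\bigl((1-\delta)\ell_i-u_i(M)\bigr)_+^2+2n\delta .
\]
A minimum exists because the sum vanishes for $\delta\ge1$. The rule deletes the dummy pairs of $M$ and completes the rest to a line-up. The first term of $\Psi$ penalizes voters for falling behind their targets. The discount lowers all targets by the same factor, which spreads the cost of helping such voters over the whole electorate.

\smallskip\noindent\textbf{Greedy rule.}
This rule is for approval elections and adapts the greedy cohesive rule, see~\cite{PPS}. For a non-empty group $S\subseteq N$, let $\nu(S)$ be the largest size of a partial line-up whose pairs are approved by all members of $S$. The \emph{entitlement} of $S$ is
\[
b(S):=\bigl\lfloor |S|\,\nu(S)/n\bigr\rfloor .
\]
As long as the remaining voters contain a group of entitlement at least two, the rule selects a group of largest entitlement among them and removes its members. Let $S_1,\dots,S_k$ be the selected groups. The rule returns a line-up that gives each member of each $S_j$ utility at least $b(S_j)-1$. Theorem~\ref{th:ejr} shows that there is one.

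\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & core: margin for $r$ voters & EJR: additive error\\ \hline
always achievable & $17r$ (equilibrium rule) & $1$ (greedy rule)\\
not always achievable & $r/128$ & $0$\\
PAV in the worst case & $\Omega(\sqrt q)$, already for $r=1$ & $\Omega(q)$
\end{tabular}
\caption{Summary of the results. The first two entries for the core concern scores in $[0,1]$. All other entries concern approval elections.}
\label{ta:sum}
\end{table}

\section{Axiomatic Analysis of Voting Rules}

We now state the two axioms and examine the rules. Table~\ref{ta:sum} gives an overview.

\smallskip\noindent\textbf{Stability against coalitions.}
A coalition that makes up a fraction of the electorate may claim the same fraction of the utility of any line-up. Its members need not have similar ballots.

\begin{axiom}
\textbf{Core with a margin}: A non-empty coalition $S$ blocks a line-up $\pi$ with margin $\alpha$ if there is a line-up $T$ such that
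\[
\frac{|S|}{n}\,u_i(T)>u_i(\pi)+\alpha\qquad\text{for all } i\in S .
\]
For a function $\alpha(\cdot)$, a line-up is in the core with margin $\alpha(r)$ if no coalition $S$ blocks it with margin $\alpha(|S|)$.
\end{axiom}

\begin{theorem}\label{th:core}
In every election with scores in $[0,1]$, every outcome of the equilibrium rule is in the core with margin $17r$.
\end{theorem}

\begin{proof}
We work in the election with dummies. Let $z$ be as in Lemma~\ref{le:eq} and let $(M,\delta)$ minimize $\Psi$. Put
\[
d_i:=(1-\delta)\ell_i-u_i(M),\qquad V:=\sum_{e\text{ fractional}}z_ew(e).
\]
Since $a_i\ell_i=1-2a_i$, we have $V\le w(z)=n-2\sum_ia_i$.

\smallskip\noindent\emph{Step 1: The discount is small.}
Let each position independently choose at most one of its pairs, choosing $e$ with probability $z_e$. By Lemma~\ref{le:eq}(a), the result $M_0$ is a partial line-up. The utility $u_i(M_0)$ has mean $\ell_i$ and variance at most $\sum_{e\text{ fractional}}z_es_i(e)$. Hence the expectation of $\Psi(M_0,0)$ is at most $V$. It follows that
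\begin{equation}\label{eq:delta}
2n\delta\le V\le n .
\end{equation}

\noindent\emph{Step 2: A voter who can be helped is not far behind.}
We claim that for every line-up $T$ and every voter $j$ with $d_j>0$,
\begin{equation}\label{eq:local}
(2d_j-5)\,u_j(T)\le 8n(\ell_j+2).
\end{equation}
For each of the $m$ pairs $e\in T$, let $M_e$ arise from $M$ by deleting all pairs that share a candidate or a position with $e$ and then inserting $e$. Let $h_{ie}\in[0,2]$ be the utility of voter $i$ for the deleted pairs. Each pair of $M$ is deleted for at most two choices of $e$, so
\[
\sum_{e\in T}h_{ie}\le2u_i(M)\qquad\text{and}\qquad\sum_{e\in T}h_{ie}^2\le4u_i(M).
\]
Passing from $(M,\delta)$ to $(M_e,\delta+2/m)$ turns $d_i$ into
\[
d_{ie}=d_i+h_{ie}-2\ell_i/m-s_i(e).
\]
Let $\Delta_i:=\sum_{e\in T}\bigl((d_{ie})_+^2-(d_i)_+^2\bigr)$. None of these $m$ changes decreases $\Psi$. Summing over them gives
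\begin{equation}\label{eq:sum}
0\le\sum_{i\in N}a_i\Delta_i+4n .
\end{equation}

We show that $\Delta_i\le4(\ell_i+2)$ for every voter. If $d_i\le-2$, then $\Delta_i=0$. If $-2<d_i\le0$, then $u_i(M)\le\ell_i+2$ and $\Delta_i\le\sum_eh_{ie}^2\le4(\ell_i+2)$. If $d_i>0$, then $u_i(M)\le\ell_i$, so the mean $\bar h_i$ of the numbers $h_{ie}$ is at most $2\ell_i/m$. Thus $d_{ie}\le d_i+h_{ie}-\bar h_i$, and
\[
\Delta_i\le\sum_{e\in T}\bigl((d_i+h_{ie}-\bar h_i)^2-d_i^2\bigr)=\sum_{e\in T}(h_{ie}-\bar h_i)^2\le4\ell_i .
\]
For voter $j$, we repeat the last calculation but keep the term $s_j(e)$:
\begin{align*}
\Delta_j&\le\sum_{e\in T}(h_{je}-\bar h_j)^2+\sum_{e\in T}s_j(e)\bigl(s_j(e)-2(h_{je}-\bar h_j)-2d_j\bigr)\\
&\le4\ell_j+(5-2d_j)\,u_j(T).
\end{align*}
Now \eqref{eq:sum} yields $0\le8n-a_j(2d_j-5)u_j(T)$, which is \eqref{eq:local}.

\smallskip
Assume that a coalition $S$ of size $r$ blocks the outcome with margin $17r$. Completing $M$ lowers no utility, so there is a line-up $T$ with
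\begin{equation}\label{eq:block}
\frac rn\,u_i(T)>u_i(M)+17r\qquad\text{for all }i\in S .
\end{equation}

\noindent\emph{Step 3: Every $j\in S$ has $d_j\le11r$.}
Suppose that $d:=d_j>11r$, and write $u:=u_j(M)$. By \eqref{eq:delta}, we have $\delta\le\frac12$, so $\ell_j\le2(u+d)$. Combining \eqref{eq:local} and \eqref{eq:block} gives
\[
(2d-5)(u+17r)<8r(\ell_j+2)\le16r\,u+16r(d+1).
\]
This is impossible, because $2d-5\ge16r$ and $2d-5\ge d+1$.

\smallskip\noindent\emph{Step 4: The coalition cannot afford $T$.}
Let $A:=\sum_{i\in S}a_i$ and $w_S(e):=\sum_{i\in S}a_is_i(e)$. By Step 3 and \eqref{eq:block}, every $i\in S$ satisfies $\frac rnu_i(T)>(1-\delta)\ell_i+6r$. Multiply by $a_i$, use $(1-\delta)a_i\ell_i\ge1-\delta-2a_i$, and sum over $S$. We get $\frac rnw_S(T)>r(1-\delta)+(6r-2)A$. With $6r-2\ge4r$ and \eqref{eq:delta}, this gives
\begin{equation}\label{eq:low}
w_S(T)>n-V+4nA .
\end{equation}

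On the other hand, a line-up of maximum $w$-weight is a maximum weight matching, as $w\ge0$. By linear programming duality and Lemma~\ref{le:eq}(b), there are prices $y_v\ge0$ for $v\in C\cup P$ such that $w(c,p)\le y_c+y_p$ for all pairs, with equality on $\supp z$. Since also $w_S\le A$, we have
\[
w_S(c,p)\le\min\{y_c,A\}+\min\{y_p,A\},\qquad\text{so}\qquad w_S(T)\le\sum_{v\in C\cup P}\min\{y_v,A\}.
\]
Let $I:=\{e: z_e=1\}$. The prices of the vertices covered by $I$ sum to $w(I)=w(z)-V\le n-2A-V$. By Lemma~\ref{le:eq}(c), we have $|I|\ge m-2n-1$, so at most $4n+2$ vertices are uncovered. Each of them contributes at most $A$. Therefore $w_S(T)\le n-V+4nA$, contradicting \eqref{eq:low}.
\end{proof}

A Pareto improvement for the voters cannot create a blocking coalition, so the line-up can also be chosen Pareto optimal. We have not optimized the constant, but the order of growth is the right one.

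\begin{theorem}\label{th:lower}
For every power of two $n\ge256$, there is an election with $n$ voters and scores in $[0,1]$ in which every line-up is blocked with margin $n/128$. In particular, the core with margin $r/128$ can be empty.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. In the election constructed there, a line-up either wastes about $n$ positions or is far from being both equal and efficient. Any $n-1$ voters, however, can realize their share without wasting a position.

\smallskip\noindent\textbf{Representation of cohesive groups.}
Theorem~\ref{th:core} says little about large groups. If the members of such a group agree on what they want, much more can be guaranteed.

\begin{axiom}
\textbf{Extended justified representation (EJR) up to $c$}: In an approval election, a line-up $\pi$ satisfies EJR up to $c$ if every non-empty group $S$ has a member $i$ with $u_i(\pi)\ge b(S)-c$.
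\end{axiom}

\begin{theorem}\label{th:ejr}
In every approval election, the greedy rule has an outcome, and all its outcomes satisfy EJR up to one. For every even $q$, there is an approval election with $q$ positions in which no line-up satisfies EJR up to zero.
\end{theorem}

\begin{proof}
If the rule selects no group, every line-up satisfies the axiom. Otherwise, let $b_j:=b(S_j)$, and let $E_j$ be a partial line-up of size $\nu(S_j)$ approved by all of $S_j$. Regard the $E_j$ as disjoint edge classes of a multigraph. Give each edge of $E_j$ the value $b_j/\nu(S_j)\le|S_j|/n$. This is a fractional matching, since the groups are disjoint.

Apply Lemma~\ref{le:fix} with $h=0$ and $D=\sum_j(b_j-1)$. The resulting fractional matching has total value $D$ and at most $D$ edges in its support. It is therefore a matching with exactly $b_j-1$ edges from each $E_j$, and any completion of it is an outcome of the rule.

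Now let $S$ be a group with $b(S)\ge2$. It meets a selected group, as otherwise the rule would not have stopped. If $S_j$ is the first such group, then $S$ was available in step $j$, so $b_j\ge b(S)$. Any voter in $S\cap S_j$ has utility at least $b(S)-1$.

For the second statement, arrange $q$ candidates and $q$ positions in one cycle, and let two voters each approve one of its two perfect matchings. Each voter has entitlement $q/2$. A line-up that satisfied both would consist of approved pairs only. It would then be one of the two perfect matchings, which gives the other voter nothing.
\end{proof}

\smallskip\noindent\textbf{Failure of PAV.}
For committees, PAV satisfies EJR~\cite{ABCEFW}. With a shared pool, it may refuse to waste a position when fairness requires this. It may also charge one group for the waste caused by others.

\begin{proposition}\label{pr:pav}
(a) For every integer $t\ge2$, there is an approval election with two voters and $q=2t^2$ in which every PAV outcome is blocked by a single voter with margin $t-1$.
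(b) For every integer $g\ge1$, there is an approval election with $q=5g$ in which no PAV outcome satisfies EJR up to any $c<\lfloor q/10\rfloor$.
\end{proposition}

\begin{proof}
In both elections, the candidates and positions form disjoint cycles, whose edges we call odd and even alternately.

(a) Let $\ell=t^2$ and take two cycles with $\ell+t$ and $\ell-t$ positions. One voter approves the odd pairs and the other the even pairs. A line-up with an unapproved pair has PAV score at most $H(\ell)+H(\ell-1)=2H(\ell)-1/\ell$. Giving one cycle to each voter yields
\[
2H(\ell)-\sum_{j=1}^t\frac{2j-1}{(\ell-j+1)(\ell+j)}>2H(\ell)-\frac{t^2}{\ell^2}=2H(\ell)-\frac1\ell .
\]
So PAV assigns whole cycles. Some voter then gets at most $\ell-t$, although she can claim $\ell$.

(b) Take $g$ cycles with five positions each. A group $S$ of $g$ voters approves all even pairs. For each cycle $j$, one further voter approves its odd pairs. Thus $b(S)=\lfloor5g/2\rfloor$. If a line-up has $k_j=0,1,\dots,5$ odd pairs in cycle $j$, then its number $k_j'$ of even pairs there is at most $5,3,2,1,0,0$, respectively. In all cases, $H(k_j)+k_j'/2\le5/2$. If $U:=\sum_jk_j'$ exceeds $2g$, the PAV score is therefore
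\[
gH(U)+\sum_jH(k_j)<gH(2g)+\frac{U-2g}2+\sum_jH(k_j)\le gH(2g)+\frac{3g}2 .
\]
The right-hand side is attained with $k_j=k_j'=2$ for all $j$. Hence PAV gives the members of $S$ utility at most $2g=b(S)-\lfloor q/10\rfloor$.
\end{proof}

\noindent\textbf{Summary.}
Sharing the candidate pool costs a cohesive group of approval voters at most one position. It costs the members of an arbitrary coalition an amount at most linear in the size of the coalition. Neither cost can be avoided, and neither depends on the number of positions.

\section{Discussion}

The two rules suit different situations. The equilibrium rule is meant for a panel that fills many positions, and it allows its members to have unrelated, graded opinions. The greedy rule is meant for large electorates with approval ballots. We do not know whether one line-up can always meet both guarantees.

The main open problem is computational, since both rules rely on a fixed point and on a search over exponentially many objects. Can a margin of $O(r)$, or EJR up to a constant, be achieved in polynomial time? It would also be interesting to know whether $r$ in Theorem~\ref{th:core} can be replaced by the number of distinct ballots in the coalition, which would cover voters of unequal weight. Finally, Theorem~\ref{th:lower} uses graded scores and exponentially many positions. We have not determined the best margin for approval ballots, or the best margin as a function of $q$ alone.

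\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{le:fix}}\label{ap:fix}

A space is \emph{$t$-connected} if it is non-empty and every continuous map into it from a sphere of dimension at most $t$ extends to the ball. We use three standard facts about compact polyhedra~\cite{Bj,Ha}.
\begin{enumerate}
\item[(T1)] The complex of independent sets of a matroid of rank $\rho\ge1$ is $(\rho-2)$-connected.
\item[(T2)] Let $g\ge1$. Suppose that $X$ arises from $Y$ by successively attaching contractible polyhedra along $(g-2)$-connected subpolyhedra. Then the pair $(X,Y)$ is $(g-1)$-connected, since up to homotopy each step attaches only cells of dimension at least $g$. In particular, if $X$ is contractible, then $Y$ is $(g-2)$-connected.
\item[(T3)] Every continuous map from a contractible polyhedron to itself has a fixed point.
\end{enumerate}

For a simplex $\tau$ and a set $Z$ of fewer than $D$ positions, let $R_{Z,\tau}$ be the polytope of vectors $y\in\mathbb{R}^E_{\ge0}$ that are supported in $G_\tau$, have load at most one at every candidate and at every position in $Z$, and satisfy $y(E_j)=b_j$ for all $j$. By assumption, it is non-empty. Call $\sigma\subseteq E$ \emph{admissible} for $y$ and $Z$ if $y_e=1$ for all $e\in\sigma$, no edge of $\sigma$ meets $Z$, and $|\sigma\cap E_j|\le b_j-1$ for all $j$. Define
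\[
Y_{Z,\tau}:=\bigl\{(y,\zeta): y\in R_{Z,\tau},\ \zeta\in\mathbb{R}^E_{\ge0},\ \zeta(E)=1,\ \supp\zeta\text{ is admissible for $y$ and $Z$}\bigr\}.
\]
If $Z'\supseteq Z$ and $\tau'\subseteq\tau$, then $Y_{Z',\tau'}\subseteq Y_{Z,\tau}$.

\smallskip\noindent\emph{Step 1: $Y_{Z,\tau}$ is $(g-2)$-connected, where $g:=D+h-|Z|$.}
Let $F$ be a non-empty face of $R_{Z,\tau}$, and let $y$ lie in its relative interior. The admissible sets for $y$ depend only on $F$. They form the complex $K_F$ of a partition matroid, whose rank we denote by $\rho_F$. We first show that
\begin{equation}\label{eq:dim}
\dim F+\rho_F\ge g .
\end{equation}
Let $o_j$ be the number of edges of value one in $E_j$, and let $o_Z$ be the number of edges of value one that meet $Z$. Then
\[
\rho_F\ge\sum_j\min\{o_j,b_j-1\}-o_Z .
\]
The dimension of $F$ is at least the number of fractional edges minus the number of tight constraints that involve a fractional edge. There are three kinds of such constraints.
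\begin{itemize}
\item A tight candidate with a fractional edge has at least two fractional edges, of total value one. So the number of fractional edges minus the number of these candidates is at least the total fractional value, which is $\sum_j(b_j-o_j)$.
\item At most $|Z|-o_Z$ positions in $Z$ have a fractional edge.
\item A class $E_j$ contains a fractional edge only if $o_j<b_j$.
\end{itemize}
Hence $\dim F\ge\sum_j(b_j-1-o_j)_+-|Z|+o_Z$. Adding the two bounds gives \eqref{eq:dim}.

Define $X$ like $Y_{Z,\tau}$, but with $\zeta(E)\le1$. Shrinking $\zeta$ to zero retracts $X$ onto a polytope, so $X$ is contractible. Let $\widehat K_F:=\{\zeta\ge0:\zeta(E)\le1,\ \supp\zeta\in K_F\}$. This is the cone over the realization $|K_F|$, which is its part with $\zeta(E)=1$. Since $K_F\subseteq K_{F'}$ for $F'\subseteq F$, we obtain $X$ from $Y_{Z,\tau}$ by attaching the contractible sets $F\times\widehat K_F$ in order of increasing $\dim F$, each along
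\[
(\partial F\times\widehat K_F)\cup(F\times|K_F|).
\]
This set is homeomorphic to the join of $\partial F$ and $|K_F|$. The sphere $\partial F$ is homeomorphic to a join of $\dim F$ two-point spaces. Thus the attaching set is homeomorphic to the complex of a matroid of rank $\dim F+\rho_F$. By \eqref{eq:dim} and (T1), it is $(g-2)$-connected, and (T2) completes the step.

\smallskip\noindent\emph{Step 2: The fixed point.}
Let $\Xi$ consist of the points of $[0,1]^P$ with at most $D-1$ non-zero coordinates. It is a union of faces of the cube, and it is contractible because it is star-shaped about the origin. Consider a cell of $\Xi\times\Theta$, that is, the product of a cube face and a simplex $\tau$. If $Z$ is the set of coordinates that equal one throughout the cube face, then the cell has dimension at most $D-1-|Z|+h$. The cells in its boundary have $Z'\supseteq Z$ and $\tau'\subseteq\tau$. By Step 1 and induction on the dimension, there is a continuous map $(y,\zeta)$ on $\Xi\times\Theta$ that sends each cell into its space $Y_{Z,\tau}$.

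Put $z(\xi,\theta):=D\,\zeta(\xi,\theta)$, and let $L_p(\xi,\theta)$ be the load of position $p$ under this vector. If $\xi_p=1$, then $L_p=0$. For $\varepsilon>0$, consider the map
\[
(\xi,\theta)\mapsto\Bigl(\bigl(\min\{1,(L_p(\xi,\theta)-1)_+/\varepsilon\}\bigr)_{p\in P},\ f(z(\xi,\theta))\Bigr).
\]
The loads sum to $D$, so fewer than $D$ of them exceed one. Hence this map sends $\Xi\times\Theta$ to itself, and it has a fixed point by (T3). At a fixed point, $L_p\ge1+\varepsilon$ would imply $\xi_p=1$ and thus $L_p=0$. So all position loads are below $1+\varepsilon$.

Letting $\varepsilon\to0$, compactness yields a point $(\xi,\theta)$ at which $z:=z(\xi,\theta)$ has all position loads at most one and $f(z)=\theta$. Let $\tau$ be the simplex that contains $\theta$ in its relative interior. The support of $z$ is admissible for some $y\in R_{Z,\tau}$. It therefore lies in $G_\tau$, respects the class bounds, and has at most one edge at each candidate. As all entries of $z$ are at most one, so are the candidate loads. \qed

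\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Set $\alpha:=n/128$, $\eta:=1/(32n^2)$, $B:=2^n+1$, $L:=B^2$, and $Q:=BL$. Identify the voters with the elements of $\mathbb{F}_2^{\log_2n}$, and let $\chi_1,\dots,\chi_{n-1}\colon N\to\{-1,1\}$ be the non-trivial characters. They are orthogonal to each other and to the constants. Any two voters differ in exactly $n/2$ of them.

\smallskip\noindent\emph{The election.}
There are $n-1$ disjoint \emph{rings}. A ring consists of $2L$ cyclically arranged layers, alternately of candidates and of positions, each indexed by $\mathbb{Z}_B$. The pairs between two consecutive layers form a \emph{block}, and the blocks have signs $+1$ and $-1$ alternately. Let $(A_\gamma)_{\gamma\in\mathbb{Z}_B}$ list all sets of $n/8$ voters, with repetitions. A pair in a block of ring $t$ is scored as follows.
\begin{itemize}
\item If its two indices are equal, it is \emph{basic}. It has score $1/4$ for the voters $i$ such that $\chi_t(i)$ is the sign of the block.
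\item If its indices are distinct and sum to $\gamma$, it is \emph{special} of type $\gamma$. It has score $1-\eta$ for the voters in $A_\gamma$.
\end{itemize}
All other scores are zero. There are $q=(n-1)Q$ positions. Put $\ell:=q/8$.

Fix a line-up $\pi$ with $v$ special pairs and $k$ pairs outside the blocks. Let $x_i:=u_i(\pi)-\ell$, let $j$ be a voter with largest $x_j$, and define
\[
W:=-\sum_ix_i=\frac n8(k+\eta v),\qquad \Gamma:=W+(x_j)_+ .
\]
Then $|x_i|\le n\Gamma$ for all $i$ and $\sum_i|x_i|\le2n\Gamma$. Since $x_j\ge-W/n$, also $W+x_j\ge\Gamma/2$.

\smallskip\noindent\emph{Step 1: $\Gamma\ge n^2/16$.}
This is clear if $k\ge n-1$. Otherwise, some ring $t$ is perfectly matched within its blocks. The numbers of chosen pairs in two consecutive blocks then sum to the odd number $B$. So the numbers of chosen pairs of the two signs in this ring differ by at least $L$. A basic pair contributes $n/8$ times its sign to $\sum_i\chi_t(i)u_i(\pi)$ if it lies in ring $t$, and zero otherwise. A special pair contributes at most $n/8$ in absolute value. Hence
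\[
2n\Gamma\ge\Bigl|\sum_i\chi_t(i)x_i\Bigr|\ge\frac n8(L-2v).
\]
As $v\le8W/(n\eta)\le256n\Gamma$, we get $\Gamma\ge L/(528n)\ge n^2/16$. Because $n\ge256$, it follows that
\begin{equation}\label{eq:gamma}
n(\alpha+2)\le\Gamma/4 .
\end{equation}

\noindent\emph{Step 2: Line-ups available to a coalition.}
Choose a sign for each ring and take all basic pairs of that sign. In one block, exchanging partners replaces two basic pairs by two special pairs of any prescribed type, and this can be done $(B-1)/2$ times for that type. Using separate blocks for the $B$ types, we can thus replace any even number $R\le(B-1)(L-B)$ of basic pairs in each ring and choose the type of each exchange freely.

Put $\rho:=(n-1)R/8$. There are $4\rho$ exchanges, each of which gives $2(1-\eta)$ to $n/8$ voters of our choice. Let $k_i\le4\rho$ be non-negative integers with sum at most $n\rho/2$. Going through the exchanges cyclically and assigning the next $k_i$ of them to voter $i$ shows that every voter $i$ can benefit from at least $k_i$ exchanges.

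Let $S$ be a coalition with $\lambda:=|S|/n\ge1/2$. Suppose that the remaining basic pairs give each member utility at least $\beta/\lambda$, where $\beta\le u_i(\pi)$ for all $i\in S$. Put $t_i:=u_i(\pi)-\beta+\alpha+2$. We claim that $S$ blocks $\pi$ with margin $\alpha$ if
\begin{equation}\label{eq:cond}
t_i\le\tfrac72\rho\ \text{ for all }i\in S\qquad\text{and}\qquad\sum_{i\in S}t_i\le(1-\eta)\rho\,|S| .
\end{equation}
Indeed, let $k_i$ be the least integer with $2\lambda(1-\eta)k_i>u_i(\pi)-\beta+\alpha$. Then $k_i\le t_i/(2\lambda(1-\eta))$. So \eqref{eq:cond} gives $k_i\le4\rho$ and $\sum_{i\in S}k_i\le n\rho/2$, as required.

\smallskip\noindent\emph{Step 3: The blocking coalition.}
Suppose first that $\Gamma\le\ell/(4n)$. Let $S:=N\setminus\{j\}$, and use the sign $-\chi_t(j)$ in ring $t$. Choose an even $R$ with $n\Gamma\le\rho\le2n\Gamma$. Then $R\le Q/2$, so this choice is allowed. The basic pairs give each member $(Q-R)n/8$, so we may take $\beta=\ell-\rho$. We have $u_i(\pi)-\beta=x_i+\rho\in[0,2\rho]$, and hence $t_i\le3\rho$. Since $\sum_{i\in S}x_i=-W-x_j\le-\Gamma/2$, inequality \eqref{eq:gamma} gives
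\[
\sum_{i\in S}t_i\le\rho|S|-\Gamma/4\le(1-\eta)\rho|S| .
\]
The last step uses $\eta\rho|S|\le2n^2\eta\Gamma=\Gamma/16$.

Suppose now that $\Gamma>\ell/(4n)$. Let $S$ consist of the voters $i\ne j$ with $u_i(\pi)\le2\ell$. The utilities sum to at most $n\ell$, so $|S|\ge n/2$. Again $\sum_{i\in S}x_i\le-\Gamma/2$. Take arbitrary signs, $\beta=0$, and $R=(B-1)(L-B)$. Then $\rho=(1-1/B)^2\ell\ge(1-\eta)\ell$, so $t_i\le3\ell\le\frac72\rho$. Moreover, $2\eta n\ell\le\Gamma/4$, and therefore
\[
\sum_{i\in S}t_i\le\ell|S|-\Gamma/4\le(1-2\eta)\ell|S|\le(1-\eta)\rho|S| .
\]

In both cases \eqref{eq:cond} holds, so $S$ blocks $\pi$ with margin $n/128\ge|S|/128$. \qed

\end{document}
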